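# Online Inverse Reinforcement Learning with an Unknown Observation Model: Polynomial Time with Error-Detecting Features, Hardness Without Them

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inverse reinforcement learning (IRL) when the learner sees the expert only through known features, each corrupted independently at its own unknown rate. Suppose that any two state-action pairs differ in at least two features. For symmetric errors of bounded rate over a fixed alphabet, we give a one-pass algorithm that recovers the expert's occupancy measure, and hence a near-maximum-likelihood reward. Its running time is polynomial in the number of state-action pairs, the number of features and the inverse accuracy. It needs no calibration data, and individual observations need not be decodable. The algorithm confines the error rates to polynomially many small regions, and in each region solves a convex maximum entropy problem over the power spectrum of the observations. Without the condition on the features, no polynomial-time algorithm recovers the occupancy measure unless NP = RP, even on instances where polynomially many observations determine it.

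**Keywords:** Observation model, Inverse reinforcement learning, Maximum entropy, Population recovery

## 1 Introduction

Inverse reinforcement learning infers a reward function from an expert's behavior. A robot that watches a person sort onions has no direct access to that behavior. It receives the outputs of detectors for features such as "the onion is blemished" or "the hand is near the bin", and it seldom knows how often each detector errs. An unusual reading may therefore be a choice of the expert or a fault of the sensor.

Arora, Doshi and Banerjee [1] proposed to learn the sensor along with the reward. In their model the features are known, and each is perceived correctly with its own unknown probability. Their method, RIMEO, estimates these probabilities from classifier confidence scores by entropy maximization. Its confidence bound assumes that this estimate concentrates around the true observation model. This leaves a basic question open: can an efficient learner separate the expert from the sensor using the noisy observations alone?

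We show that the answer turns on one unit of redundancy in the features. Call the features *error-detecting* if no two state-action pairs differ in fewer than two of them.

- **With error-detecting features, the problem takes polynomial time** (Theorem 1). This holds for independent symmetric errors of bounded rate over a fixed alphabet. For example, each binary feature may flip with any unknown probability in $[0,0.49]$. The degree of the polynomial depends on the rate bound and the alphabet.
- **If the total error rate is also bounded, one convex program suffices** (Theorem 2). It attains the minimax rate of a perfect sensor, up to a constant that depends on the bound.
- **Without error detection, the problem is NP-hard under randomized reductions** (Theorem 3). This holds even for a nearly perfect binary sensor and instances that are statistically easy.

The condition is mild. It holds if every state variable and the action are sensed in one-hot form. Any injective feature set acquires it once a checksum feature is added, with a noisy detector of its own.

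## 2 Related Work

Robust IRL [2] and marginal MAP estimation [3] handle noisy demonstrations with a known observation model. Bogert and Doshi [4] place a prior on the model. Bo and Ghassami [5] identify imitation policies under measurement error from proxy variables and rank conditions. None of these gives a polynomial-time guarantee for an unknown sensor.

The closest theory is that of *noisy population recovery* [6], which asks for a distribution on $n$ binary strings from samples with flipped bits. With known noise, Wigderson and Yehudayoff [7] obtained a dependence on $n$ of $n^{O(\log n)}$. Lovett and Zhang [8] improved this to $n^{O(\log\log n)}$, and De, Saks and Tang [9] to a polynomial. With unknown noise, Lovett and Zhang [10] gave a quasi-polynomial algorithm. Their algorithm is not told the strings, whereas an IRL learner knows them. To our knowledge, Theorem 1 is the first polynomial-time algorithm for an arbitrary known error-detecting set of strings with a separate unknown rate in each coordinate. Wagner et al. [11] identify error rates from the syndromes of linear and stabilizer codes. Our feature sets have no linear structure.

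We borrow several techniques. The known-sensor step of Appendix D adapts [8, 9] and the complex-analytic idea of Moitra and Saks [12]. Minimizing a norm along a group orbit goes back to Kempf and Ness [13]. Our localization argument combines a weighted-majority potential [14] with counting in the style of Kleitman and Winston [15]. Blanc et al. [16] derive sample-time tradeoffs from NP-hardness for other learning problems.

## 3 Background

The expert produces independent, identically distributed trajectories of length $L$ in a finite Markov decision process. Its *occupancy measure* $w$ is the law of $\langle s,a\rangle$ at a random step $i<L$, drawn with probability proportional to $\gamma^i$, where $0<\gamma<1$.

Given reward features $\phi_1,\dots,\phi_K$ with values in $[0,1]$, maximum entropy IRL [17] gives each executable trajectory a probability proportional to $\exp\sum_{i,k}\gamma^i\theta_k\phi_k(s_i,a_i)$. With $Z(\theta)$ the normalizer, the expected log likelihood is the concave function

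$$LL(\theta)=\Big(\sum_{i<L}\gamma^i\Big)\sum_k\theta_k\langle w,\phi_k\rangle-\log Z(\theta). \tag{1}$$

The expert enters only through $w$, so our task is to estimate $w$.

### 3.1 The Observation Model

Each of $m$ observation features takes values in a finite abelian group $G$ of size $q\ge2$. We identify state-action pairs with their feature vectors, assumed distinct. These form a known *codebook* $C\subseteq G^m$ of size $n\ge2$. Its *distance* is the least Hamming distance between two of its words, so error detection means distance at least two.

Let $E$ contain one element of each pair $\{g,-g\}$ with $g\ne0$. At feature $j$, an error of type $g\in E$ occurs a Poisson number of times with mean $t_{jg}$. Each occurrence adds $g$ or $-g$ with equal probability, and all these choices are independent.

Let $F_{jg}$ be the average of the two shifts of coordinate $j$ by $\pm g$, acting on functions on $G^m$. These matrices are symmetric and stochastic, and they commute. The sensor acts on distributions as

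$$T_t=e^{-\sum t_{jg}}\,e^{H(t)},\qquad H(t)=\sum_{j,g}t_{jg}F_{jg}.$$

For $G=\mathbb Z_2$, feature $j$ flips with probability $(1-e^{-2t_j})/2$. This is Eq. 6 of [1], read as the exact law of the vector of feature readings. The group $\mathbb Z_q$ covers categorical and angular features, and $\mathbb Z_2^b$ allows correlated errors within blocks of $b$ bits.

DEFN 3.1 (MODEL). *Fix $\rho>0$. A model is a pair $(w,t)$, where $w$ is a distribution on $C$ and $t\in[0,\rho]^{[m]\times E}$. Its observation law is $T_tw$.*

The true model is $(w,t^*)$, and we write $Q=T_{t^*}w$. Reading each noisy trajectory at a random step gives independent samples from $Q$.

### 3.2 Incremental Learning

In the I2RL framework [18], data arrive in sessions and the learner carries a summary from one session to the next. Our main algorithm uses the data only to estimate expectations of bounded functions, with fresh samples for each. It reads each observation once. Its summary consists of its current boxes and iterates, the function being averaged and a running average.

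Throughout, $G$ and $\rho$ are fixed, and constants and polynomials may depend on them. Upper bounds on time count arithmetic operations and evaluations of elementary functions. Norms and inner products use counting measure. We write $|z|$ for the number of nonzero coordinates of $z$.

For a function $f$, let $\Pi f$ be its positive part on $C$, normalized to sum to one, or the uniform distribution if that part vanishes. Taking the positive part cannot increase the distance to $w$, and normalizing at most doubles it. Hence

$$\|\Pi f-w\|_1\le2\sum_{x\in C}|f(x)-w(x)|. \tag{2}$$

## 4 Learning the Observation Model

A guess $t$ for the rates yields the reconstruction $u_t=T_t^{-1}Q$, which may have negative entries. If $C$ is error-detecting, one error never takes a word of $C$ to another. The correct reconstruction therefore satisfies

$$\langle w,F_{jg}w\rangle=0\qquad\text{for all }j,g. \tag{3}$$

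These equations turn out to be the optimality conditions of a convex problem.

**Maximum-Entropy Observation Model.** For a character $\chi=(\chi_1,\dots,\chi_m)$ of $G^m$, let $P(\chi)=|\sum_yQ(y)\chi(y)|^2$ be the power spectrum of the observations. Consider the following program over distributions $p$ on characters:

$$\max_p\ -\sum_\chi p(\chi)\log\frac{p(\chi)}{P(\chi)}\quad\textbf{subject to}\quad\sum_\chi p(\chi)\operatorname{Re}\chi_j(g)=0\quad\forall j,g.$$

With multipliers $2t_{jg}$, its dual objective is $\log\sum_\chi P(\chi)\exp(-2\sum t_{jg}\operatorname{Re}\chi_j(g))$. By Parseval's identity this equals $2\Phi(t)$ plus a constant, where

$$\Phi(t)=\log\|e^{-H(t)}Q\|_2,\qquad\frac{\partial\Phi}{\partial t_{jg}}=-\frac{\langle u_t,F_{jg}u_t\rangle}{\|u_t\|_2^2}. \tag{4}$$

LEMMA 1 (CONVEXITY). *The function $\Phi$ is convex. If $C$ is error-detecting, then $v_t=e^{H(t^*-t)}w$, a positive multiple of $u_t$, satisfies*

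$$\|v_t-w\|_2^2\le\|v_t\|_2^2-\|w\|_2^2=\|w\|_2^2\big(e^{2(\Phi(t)-\Phi(t^*))}-1\big).$$

So the true rates are optimal multipliers, and every minimizer of $\Phi$ reconstructs $w$ exactly.

The obstacle is that $\Phi$ cannot be estimated directly. Inverting the sensor can amplify sampling error by a factor exponential in $m$. Known-noise recovery avoids this by exploiting sparsity, but at a wrong guess $t$ the function $u_t$ can spread over exponentially many points.

## 5 Robust Incremental IRL

We overcome this obstacle by first finding a region in which every reconstruction is nearly sparse.

DEFN 5.1 (THIN BOX). *A box is a product of closed intervals in $[0,\rho]^{[m]\times E}$. Let $\ell_j$ be the total length of the intervals of feature $j$. The box is $(\alpha,c)$-thin if $\sum_j\ell_j^\alpha\le c\log n$.*

A thin box may leave $O(\log n)$ features undetermined, but its remaining widths decay quickly.

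### 5.1 The LSME Method

Localized spectral maximum entropy (LSME) has three steps.

1. **Localize.** Compute a list of thin boxes, one of which contains $t^*$ (Lemma 2).
2. **Descend.** In each box, run projected gradient descent on $\Phi$. In the gradient (4), replace $u_t$ by the sparse estimate $\tilde u_t$ of Lemma 3. With $\bar t$ the average iterate, form the candidate model $(\Pi\tilde u_{\bar t},\bar t)$.
3. **Select.** Choose a candidate $(\hat w,\hat t)$ whose observation law fits the data, by minimum distance estimation [19].

The reward weights $\hat\theta$ then maximize (1) over $[-1,1]^K$, with $\hat w$ in place of $w$. Appendix E sets the tolerances.

### 5.2 Convergence Properties of LSME

The proofs are in the appendices. Lemmas 2 and 3 hold for every codebook, and Lemma 2 is the main technical step. Below, $\varepsilon,\eta,\delta\in(0,1)$.

LEMMA 2 (LOCALIZATION). *For each fixed $\alpha\in(0,1/2]$ there is a constant $c$ with the following properties.*

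*(a) In time $\mathrm{poly}(n,m)\log(2/\delta)$ one can compute $\mathrm{poly}(n)$ boxes, all $(\alpha,c)$-thin, such that with probability at least $1-\delta$ one contains $t^*$.*

*(b) There is $\eta_0=1/\mathrm{poly}(n,m)$ such that any two models whose observation laws are within $\eta_0$ in $\ell_1$ have their rates in a common $(\alpha,c)$-thin box.*

LEMMA 3 (DECONVOLUTION). *There is $\alpha\in(0,1/2]$ such that the following holds for each fixed $c$. Given an $(\alpha,c)$-thin box and a point $t$ in it, there are a set $D\supseteq C$ and functions $\Gamma_x$, $x\in D$, with $|D|$ and $\|\Gamma_x\|_\infty$ at most $\mathrm{poly}(n/\eta)$. For every model $(w',t')$ with $t'$ in the box, the function $\tilde u$ equal to $\langle T_{t'}w',\Gamma_x\rangle$ at $x\in D$ and zero elsewhere satisfies*

$$\|\tilde u-T_t^{-1}T_{t'}w'\|_1\le\eta.$$

*These objects can be constructed, with failure probability at most $\delta$, and evaluated in time $\mathrm{poly}(n,m,1/\eta)\log(2/\delta)$.*

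From now on, *thin* refers to the $\alpha$ of Lemma 3 and the corresponding $c$ of Lemma 2. The next lemma ensures that a wrong box cannot produce a misleading candidate.

LEMMA 4 (VALIDATION). *Let $C$ be error-detecting. There is $\eta=1/\mathrm{poly}(n,m,1/\varepsilon)$ such that every model with $\|T_{t'}w'-Q\|_1\le\eta$ has $\|w'-w\|_1\le\varepsilon$. If $C$ has distance at least three, then also $\|t'-t^*\|_1\le\varepsilon$.*

THEOREM 1 (POLYNOMIAL TIME). *Fix $G$ and $\rho$. For every known error-detecting codebook and every model $(w,t^*)$, LSME uses $\mathrm{poly}(n,m,1/\varepsilon)\log(2/\delta)$ observations and time to compute $(\hat w,\hat t)$. With probability at least $1-\delta$,*

$$\|\hat w-w\|_1\le\varepsilon\qquad\text{and}\qquad\max_{\theta\in[-1,1]^K}LL(\theta)-LL(\hat\theta)\le\frac{K\varepsilon}{1-\gamma}.$$

*If the codebook has distance at least three, then also $\|\hat t-t^*\|_1\le\varepsilon$.*

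When an observation contains few errors on average, localization is unnecessary. The histogram $Q_N$ of the first $N$ observations then serves as the summary between sessions.

THEOREM 2 (BOUNDED TOTAL RATE). *Let $C$ be error-detecting and $\|t^*\|_1\le B$. Let $\hat t$ minimize the convex function $\log\|e^{-H(t)}Q_N\|_2$ over $t\ge0$, $\|t\|_1\le B$, and put $\hat w=\Pi(e^{-H(\hat t)}Q_N)$. With probability at least $1-\delta$,*

$$\|\hat w-w\|_1\le12(1+2B)e^{2B}\big(1+\sqrt{\log(1/\delta)}\big)\sqrt{n/N}.$$

This bound does not depend on $m$, and for $N\ge n$ the rate $\sqrt{n/N}$ is minimax even without noise. The squared norm in the objective is a sum, over pairs of observations, of products of $m$ factors. It can therefore be evaluated exactly in $O(N^2m)$ operations.

## 6 Features That Do Not Detect Errors

For an arbitrary codebook, predicting the sensor's output remains easy.

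COROLLARY 1 (PREDICTION). *Fix $G$ and $\rho$. For any known codebook, time $\mathrm{poly}(n,m,1/\varepsilon)\log(2/\delta)$ suffices to find rates $t$ and an explicitly listed distribution $u$ on $G^m$ such that $\|T_tu-Q\|_1\le\varepsilon$ with probability at least $1-\delta$. The support of $u$ need not lie in $C$.*

Recovering the expert is different. At distance one, $Q$ may fail to determine $w$, so we restrict attention to instances on which it does.

DEFN 6.1 (WELL-POSED). *The true model is $\varepsilon$-well-posed if every model $(w',t')$ with $\|T_{t'}w'-Q\|_1\le\varepsilon^4$ has $\|w'-w\|_1\le\varepsilon$.*

On such instances, minimum distance estimation over a net of all models recovers $w$ from $\mathrm{poly}(n,m,1/\varepsilon)$ observations, because the logarithm of the size of the net is polynomial.

THEOREM 3 (HARDNESS). *Let $G=\mathbb Z_2$ and $\rho>0$. Unless NP = RP, no randomized algorithm running in time $\mathrm{poly}(n,m,1/\varepsilon)$ can, given an arbitrary codebook and $\varepsilon$, estimate $w$ to $\ell_1$ error $\varepsilon$ with probability $2/3$ on every $\varepsilon$-well-posed model. This holds even if the expected number of wrong features per observation is at most $1/100$.*

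In the reduction, deciding which features to blame on the sensor amounts to finding a minimum vertex cover.

## 7 Conclusion

With error-detecting features and independent symmetric errors of bounded rate, an incremental learner can separate the expert from an unknown sensor in polynomial time. Entropy maximization is a correct way to learn the sensor when it is applied to the power spectrum of the observations. Without error detection, recovery can be computationally hard even when it is statistically easy.

**Limitations:** The exponent in Theorem 1 is large and grows with $\rho$ and $q$, and we report no experiments. The learner must see raw feature readings, before they are rounded to a legal state-action pair. Asymmetric and state-dependent errors are not covered. Theorem 3 concerns occupancy recovery for arbitrary experts at inverse-polynomial accuracy. It does not rule out efficient algorithms for constant accuracy or for particular reward classes.

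## Appendix A: Preliminaries

Put $\mu=e^{-2q\rho}$ and $\kappa=\mu^2/4$. Let $\nu_j$ be the law of the error at feature $j$ under rates $t_j\in[0,\rho]^E$. Its Fourier coefficients are $\hat\nu_j(\chi)=\exp(-\sum_gt_{jg}(1-\operatorname{Re}\chi(g)))$, and they lie in $[\mu,1]$.

**(A1)** For $g\ne0$, we have $\nu_j(0)-\nu_j(g)=q^{-1}\sum_\chi\hat\nu_j(\chi)(1-\operatorname{Re}\chi(g))\ge\mu$.

**(A2)** The inverse of the noise operator of one feature has $\ell_\infty$ operator norm at most $e^{2q\rho}=1/\mu$.

**(A3)** There is a computable map $\Theta:\mathbb R^G\to[0,\rho]^E$ with $\Theta(\nu_j)=t_j$ that is $c_0$-Lipschitz in $\ell_\infty$, for a constant $c_0$. To define it, clip the real parts of the Fourier coefficients to $[\mu,1]$, take logarithms and invert the transform. For each $g\in E$, return the total value on the set $\{g,-g\}$, clipped to $[0,\rho]$.

**(A4) A filter.** Let $0\in D\subseteq G^m$ and $U\subseteq[m]$. Define

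$$h_U(y)=\Big[\sum_{z\in D}\exp\Big(-\mu\sum_{j\notin U}\big(1[y_j=0]-1[y_j=z_j]\big)\Big)\Big]^{-1},\qquad\bar h_U=T_th_U.$$

Then $0<h_U\le1$, the function $h_U$ ignores the coordinates in $U$, and $h_{U\cup\{j\}}\ge e^{-\mu}h_U\ge h_U/3$. Moreover, for $z\in D$,

$$\bar h_U(0)\ge1/|D|,\qquad\bar h_U(z)\le e^{-2\kappa|\operatorname{supp}z\setminus U|}.$$

To see this, let $Y$ be the observation and suppose $z_j\ne0$. The variable $1[Y_j=0]-1[Y_j=z_j]$ lies in $[-1,1]$. By (A1), its mean is at least $\mu$ when the true word is $0$, and at most $-\mu$ when the true word is $z$.

If the true word is $0$, Hoeffding's lemma shows that each summand in the definition of $h_U$ has mean at most one. Jensen's inequality gives the first bound. If the true word is $z$, bound $h_U$ by the reciprocal of the summand for $z$. Hoeffding's lemma then gives a factor $e^{-\mu^2/2}$ for each coordinate of $\operatorname{supp}z\setminus U$.

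## Appendix B: Proofs of Lemma 1 and Theorem 2

For real $s$, we have $(e^s-1)^2\le e^{2s}-1-2s$ and $|s|\le(1+|s|)|e^s-1|$. Diagonalizing a symmetric matrix $H$ gives, for every $f$,

$$\|e^Hf-f\|_2^2\le\|e^Hf\|_2^2-\|f\|_2^2-2\langle f,Hf\rangle, \tag{5}$$

$$\|Hf\|_2\le(1+\|H\|)\,\|e^Hf-f\|_2. \tag{6}$$

*Proof of Lemma 1.* Up to a constant, $2\Phi$ is the logarithm of a nonnegative combination of exponentials of linear functions, so it is convex. Apply (5) with $f=w$ and $H=H(t^*-t)$. The last term vanishes by (3). Finally, $\Phi(t)=\log\|v_t\|_2-\sum t^*_{jg}$ and $v_{t^*}=w$. ∎

*Proof of Theorem 2.* Write $f=T_{t^*}^{-1}Q_N=w+\Delta$, so that $\|\Delta\|_2\le e^{2B}\|Q_N-Q\|_2$. Put $H=H(t^*-\hat t)$, $v=e^Hf$ and $b=1+2B$. Then $\|H\|\le2B$ and $\hat w=\Pi v$. The optimality of $\hat t$ gives $\|v\|_2\le\|f\|_2$. By (5), (3) and (6), in that order,

$$\|v-f\|_2^2\le-2\langle f,Hf\rangle=-4\langle\Delta,Hf\rangle+2\langle\Delta,H\Delta\rangle\le4b\|\Delta\|_2\|v-f\|_2+2b\|\Delta\|_2^2.$$

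Hence $\|v-f\|_2\le5b\|\Delta\|_2$ and $\|v-w\|_2\le6b\|\Delta\|_2$. By (2) and Cauchy–Schwarz, $\|\hat w-w\|_1\le12b\sqrt n\,\|\Delta\|_2$.

The variable $\|Q_N-Q\|_2$ has mean at most $N^{-1/2}$, and one observation changes it by at most $\sqrt2/N$. By McDiarmid's inequality, it is at most $(1+\sqrt{\log(1/\delta)})/\sqrt N$ with probability at least $1-\delta$. ∎

## Appendix C: Proof of Lemma 2

The idea is to reweight the observations so that the true value of feature $j$ is almost constant. Its reweighted readings then reveal its error law. If the feature is not almost constant, we guess one number for it and use it to sharpen the reweighting. A potential argument shows that all the guesses together take $O(\log n)$ bits.

Some word has weight at least $1/n$. The algorithm tries every word in this role and translates it to $0$, so assume $w(0)\ge1/n$. We use the filter (A4) with $D=C$, and only the bound $|C|\le n$.

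**Transcripts.** Give each $z\in C$ a score $\omega(z)=1$, and process $j=1,\dots,m$ in order. At step $j$ let

$$f_j=\sum_{z:\,z_j\ne0}\omega(z)\Big/\sum_z\omega(z).$$

A *transcript* makes one of two moves at each step.

- **Pass.** Multiply $\omega(z)$ by $e^{-\kappa\alpha}$ whenever $z_j\ne0$.
- **Mark**, allowed only if $0<f_j<1/4$. Multiply $\omega(z)$ by $f_j$ whenever $z_j=0$. Put $\sigma_j=f_j^{2/\alpha}$, and choose a level $\lambda_j\in(0,1]$ that is a multiple of $1/\lceil1/\sigma_j\rceil$.

The scores stay positive, and they depend only on $C$ and the pattern of marks. With $\beta=1-e^{-\kappa\alpha}$, call a transcript *admissible* if

$$\tfrac12\sum_{j\text{ marked}}\log(1/f_j)+\beta\sum_{j\text{ passed}}f_j\le2\log n. \tag{7}$$

An admissible transcript has $\prod_{\text{marked}}f_j\ge n^{-4}$ and at most $2\log_2n$ marks.

**There are few admissible transcripts.** Consider the random process that marks $j$ with probability $f_j$ whenever marking is allowed. Since $1-f\ge e^{-2f}$ for $0\le f\le1/4$, it produces each admissible pattern of a given length with probability at least $n^{-4-4/\beta}$. So there are at most $n^{4+4/\beta}$ patterns of each length. Each has at most $\prod_{\text{marked}}(2/\sigma_j)\le n^{2+8/\alpha}$ choices of levels. Prefixes of admissible transcripts are admissible, so a tree search lists them all in polynomial time.

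**Reweighting.** Let $U$ be the set of features marked before step $j$. Define

$$\Omega_j(y)=h_{U\cup\{j\}}(y)\prod_{i\in U}(\lambda_i-1[y_i=0]),\qquad R_j(g)=\frac{\mathbb E_Q\big[\Omega_j(Y)\,1[Y_j=g]\big]}{\mathbb E_Q[\Omega_j(Y)]}.$$

Note that $|\Omega_j|\le1$. Given the true word $z$, the factors of $\Omega_j$ and the reading $Y_j$ are independent, because they involve disjoint coordinates. The factor for $i$ has conditional mean $\lambda_i-\nu_i(-z_i)$.

Suppose that $\lambda_i\ge\nu_i(0)$ for all $i\in U$ and that $\mathbb E_Q\Omega_j>0$. By (A1) the conditional means are nonnegative, so

$$R_j(g)=\sum_z\pi_j(z)\,\nu_j(g-z_j),\qquad\pi_j(z)\propto w(z)\,\bar h_{U\cup\{j\}}(z)\prod_{i\in U}(\lambda_i-\nu_i(-z_i)),$$

where $\pi_j$ is a probability distribution. With $s_j=\pi_j\{z:z_j\ne0\}$, it follows that

$$\|R_j-\nu_j\|_\infty\le s_j,\qquad R_j(0)\le\nu_j(0)-\mu s_j. \tag{8}$$

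**The true transcript.** Put $b_j=(3/\mu)(4f_j)^{1/\alpha}$. The *true transcript* marks $j$ exactly when $s_j>b_j$, and then takes the least level $\lambda_j\ge\nu_j(0)$. This move is allowed, since $s_j>0$ forces $f_j>0$, and $b_j<1$ forces $f_j<1/4$. For a marked feature $i$,

$$\lambda_i-\nu_i(-z_i)\in[0,\sigma_i]\ \text{ if }z_i=0,\qquad\lambda_i-\nu_i(-z_i)\in[\mu,1]\ \text{ if }z_i\ne0. \tag{9}$$

We show that the true transcript is admissible. At any stage, let

$$W(z)=\bar h_U(z)\prod_{i\in U}(\lambda_i-\nu_i(-z_i)),\qquad A=\sum_zw(z)W(z),\qquad\Psi=A^{-\alpha/2}\sum_z\omega(z).$$

By (A4) and (9),

$$W(z)^{\alpha/2}\le e^{-\kappa\alpha|\operatorname{supp}z\setminus U|}\prod_{i\in U:\,z_i=0}f_i\le\omega(z).$$

Since $A\le\max_zW(z)$, we always have $\Psi\ge1$. Initially $A\ge n^{-2}$, so $\Psi\le n^2$. At each step, (A4) also gives $\mathbb E_Q\Omega_j\ge A/3$.

A pass leaves $A$ unchanged and multiplies the total score by $1-\beta f_j\le e^{-\beta f_j}$.

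A mark multiplies the total score by at most $2f_j$. By (9), the new value of $A$ is at least

$$\mu s_j\,\mathbb E_Q\Omega_j\ge\mu b_jA/3=(4f_j)^{1/\alpha}A.$$

So a mark multiplies $\Psi$ by at most $2f_j/(4f_j)^{1/2}=\sqrt{f_j}$.

In particular $A$ stays positive, so the true transcript is well defined. Comparing the initial and final values of $\Psi$ proves (7). It also follows that every denominator satisfies

$$\mathbb E_Q\Omega_j\ge a_0:=n^{-2-4/\alpha}/3.$$

**Part (a).** Put $\iota=m^{-1/\alpha}$ and $\eta_0=\iota a_0/4$. For each admissible transcript, estimate the numerators and denominator of every $R_j$ to within $\eta_0$. By Hoeffding's inequality this takes the stated time. Let $\hat R_j$ be the estimated ratio, or zero if the estimated denominator is not positive.

Form a box as follows. A marked feature receives all of $[0,\rho]^E$. A passed feature receives the points of $[0,\rho]^E$ within $\ell_\infty$ distance $c_0(b_j+\iota)$ of $\Theta(\hat R_j)$. By (7), every such box has

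$$\sum_j\ell_j^\alpha=O\Big(\#\text{marks}+\sum_{j\text{ passed}}f_j+m\iota^\alpha\Big)=O(\log n). \tag{10}$$

On the true transcript, $\|\hat R_j-R_j\|_\infty\le\iota$, and passed features have $s_j\le b_j$. By (8) and (A3), its box contains $t^*$.

**Part (b).** Use primes for the second model, and let $J=\{j:\nu_j(0)\ge\nu'_j(0)\}$. Project both models and the codebook onto the features in $J$. Follow the true transcript of the first projected model, translating both models by its chosen word.

The levels satisfy $\lambda_i\ge\nu_i(0)\ge\nu'_i(0)$. The observation laws are within $\eta_0$, so the second model's denominators are positive and $\|R'_j-R_j\|_\infty\le\iota$. Thus (8) applies to both models. For a passed feature,

$$\nu_j(0)-b_j-\iota\le R'_j(0)\le\nu'_j(0)-\mu s'_j.$$

Hence $s'_j\le(b_j+\iota)/\mu$, and $\|\nu_j-\nu'_j\|_\infty\le(1+1/\mu)(b_j+\iota)$. By (A3) and the calculation in (10), $\sum_{j\in J}\|t_j-t'_j\|_1^\alpha=O(\log n)$.

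Exchanging the two models handles the features outside $J$. The smallest box containing both rate vectors is therefore $(\alpha,c)$-thin for a suitable constant $c$. ∎

## Appendix D: Proof of Lemma 3

**Step 1: a known sensor.** This step adapts the argument of [9]. We claim that there is a constant $a\ge1$ with the following property. For any $D\subseteq G^m$, $x\in D$, known rates $t\in[0,\rho]^{[m]\times E}$ and $\zeta\in(0,1/2]$, one can construct $\Gamma_x$ in time polynomial in $|D|$, $m$ and $1/\zeta$ such that

$$|T_t\Gamma_x(z)-1[z=x]|\le\zeta\quad(z\in D),\qquad\|\Gamma_x\|_\infty\le(|D|/\zeta)^a. \tag{11}$$

Translate $x$ to $0$, and let $h=h_\emptyset$ be the filter of $D$. For $S\subseteq[m]$, let $I_S(y)=1[S\subseteq\operatorname{supp}y]$, and let $T^S$ apply the noise only to the features in $S$. Put $\Gamma^S=(T^S)^{-1}(I_S\cdot T^Sh)$. Noise outside $S$ commutes with multiplication by $I_S$. Together with (A2), this gives

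$$T_t\Gamma^S=I_S\cdot\bar h,\qquad\|\Gamma^S\|_\infty\le\mu^{-|S|}.$$

Put $\zeta'=\zeta/(4|D|)$, $A=(\zeta')^{-\pi/\kappa}$ and $r=\lceil\kappa^{-1}\log(A/\zeta')\rceil$. We need real numbers $\xi_0,\dots,\xi_r$ with

$$|\xi_i|\le A\kappa^i,\qquad\Big|\sum_i\xi_i\binom ki-1[k=0]\Big|\le\zeta'\quad(0\le k\le r). \tag{12}$$

To show that they exist, let $\mathcal I=\{e^{\mathrm is}:|s|\le\kappa\}$, an arc of normalized length $\kappa/\pi$. Let $\mathcal O$ be the bounded outer function on the unit disc whose boundary modulus is $(\zeta')^{1-\pi/\kappa}$ on $\mathcal I$ and $\zeta'$ elsewhere. The logarithm of this modulus has mean zero, so $\mathcal O(0)=1$.

With respect to normalized arc length, $\int\mathcal O(s)s^k=1[k=0]$. The part of this integral outside $\mathcal I$ has modulus at most $\zeta'$. Since $|s-1|\le\kappa$ on $\mathcal I$, the numbers $\xi_i=\operatorname{Re}\int_{\mathcal I}\mathcal O(s)(s-1)^i$ satisfy (12). The algorithm finds a solution of the bounded linear system (12) by enumerating its $2^{O(r)}$ possible vertices.

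Let $\mathcal S$ consist of all subsets of $\operatorname{supp}z$, over $z\in D$ with $|z|\le r$. Put $\Gamma=\sum_{S\in\mathcal S}\xi_{|S|}\Gamma^S$. For $z\in D$ with $|z|\le r$, (12) gives $|T_t\Gamma(z)-\bar h(0)1[z=0]|\le\zeta'$. For $z\in D$ with $|z|>r$, (A4) gives

$$|T_t\Gamma(z)|\le A(1+\kappa)^{|z|}e^{-2\kappa|z|}\le Ae^{-\kappa r}\le\zeta'.$$

Estimate $\bar h(0)\ge1/|D|$ to within $\zeta'$ by simulating the noise, and let $\Gamma_x$ be $\Gamma$ divided by the estimate. Its error on $D$ is at most $4|D|\zeta'=\zeta$. Its supremum is at most $2|D|^2A(2/\mu)^r$. One evaluation takes at most $|D|(2q^2)^r$ evaluations of $h$. Since $r=O(\log(|D|/\zeta))$, the claim follows.

**Step 2: an approximately known sensor.** Set $\alpha=1/(4a+4)$. Let $t,t'$ lie in an $(\alpha,c)$-thin box, and put $u=T_t^{-1}T_{t'}w'$.

Then $u$ is the convolution of $w'$ with a product kernel $k=\bigotimes_jk_j$. The operator of $k_j$ is the exponential of a matrix of $\ell_1$ operator norm at most $2\ell_j$. So $k_j$ is within $e^{2\ell_j}-1$ in $\ell_1$ of the point mass at $0$, and

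$$|k(z)|\le e^{2\sum_j\ell_j}\,d(z),\qquad d(z)=\prod_{j\in\operatorname{supp}z}(1-e^{-2\ell_j}).$$

Since $\ell_j\le q\rho$, thinness gives a number $\Lambda=\mathrm{poly}(n)$ with

$$e^{2\sum_j\ell_j}\le\Lambda,\qquad\sum_zd(z)^\alpha\le\prod_j\big(1+q(2\ell_j)^\alpha\big)\le\Lambda.$$

For $\vartheta\in(0,1)$, let $D=C+\{z:d(z)\ge\vartheta\}$. The set in braces contains $0$, has at most $\Lambda\vartheta^{-\alpha}$ elements, and is closed under setting coordinates to zero. It can therefore be listed efficiently. Thus $|D|\le\bar n:=n\Lambda\vartheta^{-\alpha}$. Using $d\le1$ and $\alpha\le1/2$, we obtain

$$\|u\|_1\le\Lambda^2,\qquad\sum_{z\notin D}|u(z)|\le\Lambda^2\vartheta^{1-\alpha},\qquad\sum_z|u(z)|^{1/2}\le n\Lambda^2. \tag{13}$$

Apply Step 1 to $D$ with $\zeta=\eta/(2\bar n\Lambda^2)$. Since $T_t$ is symmetric, $\tilde u(x)=\langle u,T_t\Gamma_x\rangle$. By (11) and (13),

$$\|\tilde u-u\|_1\le\bar n\zeta\Lambda^2+\big(\bar n(\bar n/\zeta)^a+1\big)\Lambda^2\vartheta^{1-\alpha}\le\frac\eta2+\mathrm{poly}(n/\eta)\,\vartheta^{1-(2a+2)\alpha}.$$

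The last exponent equals $1/2$, so some $\vartheta=1/\mathrm{poly}(n/\eta)$ makes the total at most $\eta$. The construction used neither $t'$ nor $w'$. ∎

## Appendix E: Proofs of Lemma 4, Theorem 1 and Corollary 1

We first record two estimates. Let $C$ be error-detecting, let $t$ and $t^*$ lie in one thin box, and suppose $\Phi(t)-\Phi(t^*)\le\Delta\le1$. Then

$$\|u_t-w\|_1\le8n\Lambda^4\Delta^{1/4}. \tag{14}$$

Indeed, $v_t=su_t$ for some $s\in[1/\Lambda,\Lambda]$. Lemma 1 gives $\|v_t-w\|_\infty\le3\sqrt\Delta$, and (13) gives $\sum|v_t-w|^{1/2}\le2n\Lambda^3$. Hence $\|v_t-w\|_1\le4n\Lambda^3\Delta^{1/4}$. Both $u_t$ and $w$ sum to one, so $|s-1|\le\|v_t-w\|_1$. Therefore $s\|u_t-w\|_1\le2\|v_t-w\|_1$, which proves (14).

Second, since $\|F_{jg}\|\le1$, any nonzero $f$ and $f'$ satisfy

$$\left|\frac{\langle f,F_{jg}f\rangle}{\|f\|_2^2}-\frac{\langle f',F_{jg}f'\rangle}{\|f'\|_2^2}\right|\le\frac{4\|f-f'\|_2}{\|f\|_2}. \tag{15}$$

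*Proof of Lemma 4.* Take $\eta\le\eta_0$. By Lemma 2(b), $t'$ and $t^*$ lie in one thin box. Use Lemma 3 at the point $t'$ with accuracy $\eta_1$, and apply the resulting functions to both models. This gives

$$\|u_{t'}-w'\|_1\le2\eta_1+\mathrm{poly}(n/\eta_1)\,\eta\le3\eta_1$$

for a suitable $\eta=1/\mathrm{poly}(n,m,1/\eta_1)$.

The distribution $w'$ also satisfies (3), and $\|w'\|_2\ge n^{-1/2}$. By (4) and (15), $\|\nabla\Phi(t')\|_\infty\le12\sqrt n\,\eta_1$. Convexity gives

$$\Phi(t')-\Phi(t^*)\le\langle\nabla\Phi(t'),t'-t^*\rangle\le12mq\rho\sqrt n\,\eta_1=:\Delta.$$

By (14), $\|w'-w\|_1\le3\eta_1+8n\Lambda^4\Delta^{1/4}$. This is at most $\varepsilon$ for some $\eta_1=1/\mathrm{poly}(n,m,1/\varepsilon)$.

If $C$ has distance at least three, the functions $F_{jg}w$ have pairwise disjoint supports. Each has squared norm at least $\|w\|_2^2/2$. By (6) and Lemma 1,

$$\frac{\|t'-t^*\|_2\,\|w\|_2}{\sqrt2}\le\|H(t^*-t')w\|_2\le3(1+mq\rho)\sqrt\Delta\,\|w\|_2.$$

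Decreasing $\eta_1$ by a polynomial factor gives $\|t'-t^*\|_1\le\varepsilon$. ∎

*Proof of Theorem 1.* Take $\eta$ from Lemma 4. The algorithm estimates polynomially many expectations of polynomially bounded functions, each to inverse-polynomial accuracy. Every estimate uses fresh observations or fresh simulations. By Hoeffding's inequality and a union bound, all are accurate with probability at least $1-\delta$ within the stated resources. Assume that they are.

*Descent.* In each box, run $I$ projected gradient steps of size $\rho/\sqrt I$. The gradient estimates $\hat\nabla_i$ have entries in $[-1,1]$, and are set to zero if the sparse estimate vanishes. In the box containing $t^*$, telescoping $\|t_i-t^*\|_2^2$ over the iterates gives

$$\frac1I\sum_i\langle\hat\nabla_i,t_i-t^*\rangle\le\frac{mq\rho}{\sqrt I}.$$

By convexity,

$$\Phi(\bar t)-\Phi(t^*)\le mq\rho\Big(I^{-1/2}+\max_i\|\hat\nabla_i-\nabla\Phi(t_i)\|_\infty\Big).$$

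In this box, Lemma 1 gives $\|u_t\|_2\ge\|v_t\|_2/\Lambda\ge1/(\Lambda\sqrt n)$. So Lemma 3 and (15) make the gradient errors smaller than any prescribed inverse polynomial, at polynomial cost. By (14) and (2), polynomial choices of $I$ and of the inverse tolerances give $\|\Pi\tilde u_{\bar t}-u_{\bar t}\|_1\le\eta/10$. Since $T_{\bar t}$ is stochastic, this candidate's observation law is within $\eta/10$ of $Q$.

*Selection.* Let $Q_1,Q_2,\dots$ be the observation laws of the candidates. Each can be evaluated at a point, and sampled, in polynomial time. For every set $\mathcal A=\{y:Q_k(y)>Q_l(y)\}$ and every $i$, estimate $Q_i(\mathcal A)-Q(\mathcal A)$ to within $\eta/20$. Select the candidate $\hat\imath$ whose largest estimated absolute discrepancy is least. Comparing it with the best candidate on the set that the two define gives the usual bound [19]

$$\|Q_{\hat\imath}-Q\|_1\le3\min_i\|Q_i-Q\|_1+4\eta/20\le\eta.$$

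Lemma 4 now gives the claims about $\hat w$ and $\hat t$.

*Reward.* Replacing $w$ by $\hat w$ changes (1) by a linear function of $\theta$. Its coefficients have magnitude at most $\varepsilon/(2(1-\gamma))$. The cube $[-1,1]^K$ has $\ell_1$ diameter $2K$, so maximizing the altered function loses at most $K\varepsilon/(1-\gamma)$. ∎

*Proof of Corollary 1.* In each box from Lemma 2(a), let $t$ be the lower corner. Estimate $u_t$ by Lemma 3 to accuracy $\varepsilon/20$, and let $u$ be the normalized positive part of the estimate, or any point mass if that part vanishes. In the box containing $t^*$, the function $u_t=T_{t^*-t}w$ is a probability distribution. Hence $\|T_tu-Q\|_1\le\|u-u_t\|_1\le\varepsilon/10$. Select among the candidates as above. ∎

## Appendix F: Proof of Theorem 3

Valiant and Vazirani [20] showed that NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula. The usual conversion to 3-CNF preserves uniqueness.

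Given such a 3-CNF formula, create a vertex for each clause and each satisfying assignment of that clause's variables. Join inconsistent vertices. No independent set has more than one vertex per clause, and those with exactly one per clause correspond bijectively to satisfying assignments. It therefore suffices to solve this problem: given a graph on $M$ vertices that has exactly one vertex cover $V$ of size at most $k$, with $|V|=k$, find $V$. We may assume that $M$ is large.

Suppose the learner runs in time $(nm/\varepsilon)^c$ for an integer $c\ge1$. Set

$$r=6c+20,\qquad\tau=(M+2)^{-r-2},\qquad\sigma=2\tau,\qquad\varepsilon=\tau^2.$$

In this appendix $T_p$ denotes the sensor with flip probabilities $p$, and we identify binary vectors with sets.

**The instance.** There are two tag features and one feature per vertex, so $m=M+2$. The codebook consists of

- the words $(00,z)$, where $z$ is an independent set of size at most $r$;
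- the words $(11,z)$, where $z$ is any set of size at most $r$.

These may be taken as the actions of a one-state decision problem. Since $n\le2(M+1)^r$, we have $nm\le1/\tau$.

Let $P_s$ be the product Bernoulli($s$) law on $\{0,1\}^M$. Put

$$b=\Big(1-\frac\sigma{1-\tau}\Big)^k(1-\sigma)^{M-k},\qquad A=P_\sigma-bP_0.$$

Since $1/2\le b\le(1-\sigma)^M$, the function $A$ is nonnegative. Define a distribution $Q^\circ$, supported on equal tags, by

$$Q^\circ(00,y)=\frac{P_\tau(y)}{2-b},\qquad Q^\circ(11,y)=\frac{A(y)}{2-b}.$$

It can be sampled in polynomial time, up to negligible error, without knowing $V$.

For $p\in[0,4\tau]^M$, the operator $T_p^{-1}$ has $\ell_1$ norm $\prod_i(1-2p_i)^{-1}\le2$. It sends $P_s$ to the signed product measure with means $(s-p_i)/(1-2p_i)$. In particular,

$$T_p^{-1}A(z)=\frac{\prod_{i\in z}(\sigma-p_i)\prod_{i\notin z}(1-\sigma-p_i)-b\prod_{i\in z}(-p_i)\prod_{i\notin z}(1-p_i)}{\prod_i(1-2p_i)}. \tag{16}$$

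**A model close to $Q^\circ$.** Let $p_i=\tau$ for $i\in V$, and let all other features, including the tags, be noiseless. These rates are allowed for large $M$, and the expected number of errors is at most $M\tau\le1/100$.

The measure $T_p^{-1}P_\tau$ is a distribution on subsets of the independent set $[M]\setminus V$. Expression (16) is nonnegative, because $\sigma-p_i\ge p_i$ and $\prod_{i\notin z}(1-\sigma/(1-p_i))\ge b$. So $w^\circ=T_p^{-1}Q^\circ$ is a probability distribution.

With probability at least $1/2$ the sensor makes no error. Hence

$$w^\circ\{|z|>r\}\le2Q^\circ\{|y|>r\}\le4(M\sigma)^{r+1}\le4\tau^{r/2}.$$

Let $w$ be $w^\circ$ conditioned on $|z|\le r$. It is supported on the codebook, and $Q=T_pw$ satisfies

$$\|Q-Q^\circ\|_1\le\|w-w^\circ\|_1\le8\tau^{r/2}\le\tau^{3c+9}. \tag{17}$$

**The model is $\varepsilon$-well-posed.** Let $(w',p')$ have an observation law within $\varepsilon^4$ of $Q$, and hence within $\eta=\tau^6$ of $Q^\circ$.

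The tags never disagree under $Q^\circ$, so their two flip probabilities sum to at most $\eta$. Set these to zero. The law is now within $3\eta$ of $Q^\circ$. A vertex feature reads $1$ with probability at least $p'_i$ under this law, and at most $3\tau$ under $Q^\circ$. So $p'_i\le4\tau$, and

$$\|w'-T_{p'}^{-1}Q^\circ\|_1\le6\eta. \tag{18}$$

For an edge $ij$, the distribution $w'$ gives no mass to words with tag $00$ and $z_i=z_j=1$. By (18), $|\tau-p'_i|\,|\tau-p'_j|\le12\eta$. Therefore

$$V'=\{i:|p'_i-\tau|\le4\tau^3\}$$

is a vertex cover.

Next, $w'(11,\emptyset)\ge0$. By (16) and (18),

$$\prod_i\Big(1-\frac\sigma{1-p'_i}\Big)\ge b-12\eta.$$

Define $J(s)=\log(1-\sigma)-\log(1-\sigma/(1-s))$. Then $J(0)=0$ and $\sigma\le J'\le2\sigma$ on $[0,4\tau]$. Taking logarithms in the last display gives $\sum_iJ(p'_i)\le kJ(\tau)+48\eta$. Consequently,

$$(|V'|-k)J(\tau)+\sigma\sum_{i\notin V'}p'_i\le8M\sigma\tau^3+48\eta\le9M\sigma\tau^3.$$

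The right side is less than $\sigma\tau\le J(\tau)$, so $|V'|\le k$. By uniqueness, $V'=V$. The same inequality now gives $\sum_{i\notin V}p'_i\le9M\tau^3$, so $\|p'-p\|_1\le13M\tau^3$.

It follows that $\|T_pw'-Q^\circ\|_1\le3\eta+26M\tau^3$. Applying $T_p^{-1}$ and using (17), we get $\|w'-w\|_1\le60M\tau^3\le\varepsilon$, as required.

**The reduction.** The learner runs for at most $(nm/\varepsilon)^c\le\tau^{-3c}$ steps, which is polynomial in $M$. Give it samples from $Q^\circ$. By (17), this changes its success probability by at most $\tau^9$. With probability above $1/2$, it therefore returns $\hat w$ with $\|\hat w-w\|_1\le\tau^2$.

The weight $w(00,\{i\})$ is zero for $i\in V$ and at least $\tau/4$ otherwise. Thresholding $\hat w$ at $\tau/8$ recovers $V$. Hence NP = RP. ∎
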